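\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Rad}{\mathrm{Rad}}
\newcommand{\eins}{\boldsymbol{1}}
\newcommand{\e}{\varepsilon}

\title{\textbf{An exact entropy condition for denseness in probability and universal consistency of Gaussian networks on metric spaces}}
\author{Claude}
\date{Autonomous unpublished manuscript}

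\begin{document}
\maketitle

\begin{abstract}
A learning method can only be universally consistent if its function class is rich enough to approach the Bayes risk. Christmann, Dumpert, and Xiang observed that denseness in probability suffices for clipped predictions, and they offered this as an explanation for the success of the Gaussian RBF kernel. We determine how far this explanation reaches on general metric spaces. Let $(h_j)$ be a nondecreasing sequence of positive numbers. Linear combinations of Gaussian RBFs are dense in probability, for every distribution on every compact metric space whose metric entropy at scale $2^{-j}$ is $O(h_j)$, if and only if $\sum_j (j\log j/h_j)^2=\infty$. The same condition decides whether clipped Gaussian networks centered at the data can be universally consistent. It covers spaces on which denseness in the supremum norm and in $L_1$ fails. If the series converges, there is a counterexample for all radial functions at once, and it can be found in $\ell_2$ with a norm arbitrarily close to the Euclidean one.
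\end{abstract}

\noindent{\bf Key words and phrases.} Machine learning; universal consistency; Gaussian RBF; convergence in probability; Lusin theorem; metric entropy; Davies' example.

\section{Introduction}\label{intro}

A learning method is universally consistent if its risk converges to the Bayes risk for every distribution $\rP$ of the data. If the method takes its decision functions from a class $\cF$ and $L$ is the loss function, this requires
\begin{equation}\label{bayes}
 \inf_{f\in\cF}\cR_{L,\rP}(f)=\inf_{f\ \mathrm{measurable}}\cR_{L,\rP}(f).
\end{equation}
For kernel methods, (\ref{bayes}) is usually derived from universality, that is, from denseness in the supremum norm, see \citet{Steinwart2001}. \citet{CDX2016} asked whether less is enough. They showed on complete separable metric spaces that approximating the continuous functions in probability is as good as approximating all measurable functions in probability, and that this yields (\ref{bayes}) for clipped functions and convex Lipschitz losses. Their motivation was the good performance of the Gaussian RBF kernel in practice. The concrete kernels in their examples are universal, however. It therefore remained open whether Gaussian RBFs are dense in probability on general metric spaces, and whether they gain anything from the weaker notion.

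This paper answers both questions. Let $(\cX,d)$ be a compact metric space. A \emph{Gaussian network} is a function of the form
\begin{equation}\label{network}
 g(x)=\sum_{i=1}^n c_i\exp\bigl(-d(x,a_i)^2/\gamma_i^2\bigr),\qquad c_i\in\R,\ a_i\in\cX,\ \gamma_i>0 .
\end{equation}
Let $\cN(\cX,\e)$ be the least number of sets of diameter at most $\e$ that cover $\cX$, and let $(h_j)_{j\in\N}$ be any nondecreasing sequence of positive numbers. We prove that the entropy bound
\begin{equation}\label{entropy}
 \log\cN(\cX,2^{-j})=O(h_j)
\end{equation}
guarantees denseness in probability of the Gaussian networks, for all distributions, \emph{if and only if}
\begin{equation}\label{series}
 \sum_{j=1}^\infty\Bigl(\frac{j\log j}{h_j}\Bigr)^2=\infty .
\end{equation}
For instance, an entropy of order $(\log\frac1\e)^{3/2}(\log\log\frac1\e)^{b}$ is admissible exactly for $b\le 3/2$. Under (\ref{series}), clipped Gaussian networks centered at the data give a universally consistent method, even on spaces where the networks are not dense in $L_1$. If (\ref{series}) fails, we construct a space, a distribution, and a Lipschitz function which radial networks of any shape cannot approximate on any set of positive measure. The space is a subset of $\ell_2$ under a norm that differs from the Euclidean norm by a factor as close to one as we wish. For the Euclidean norm itself the Gaussian RBF kernel is universal on every compact set.

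Networks of the form (\ref{network}) have a long history. For their approximation properties in $\R^d$ we refer to \citet{ParkSandberg1991}, and for learning with a variable width to \citet{YingZhou2007}. Inserting a problem-specific distance into the Gaussian is common even if the result is not positive definite, see \citet{HaasdonkBahlmann2004}. Positive definite kernels on non-standard input spaces were studied by \citet{ChristmannSteinwart2010}, \citet{ZiegelEtAl2024}, and \citet{Tanguy2025}. On a general metric space these kernels use an auxiliary map into a Hilbert space, and they are not functions of the given distance. Universally consistent classifiers of nearest neighbor type exist on all separable metric spaces, see \citet{HannekeEtAl2021}.

The closest earlier work comes from measure theory. The functions (\ref{network}) are dense in the supremum norm exactly if measures on $\cX$ are determined by their values on balls. \citet{Davies1971} found a compact metric space where this is false. Positive results were given, among others, by \citet{PreissTiser1991} and \citet{BuetLeonardi2016}, and \citet{vanDelft2026} studied structural characterizations. These results concern a property which Hahn--Banach duality can detect. Convergence in probability is not locally convex, and the obstruction found by Davies disappears for it, see Example \ref{ex.davies}. We are not aware of an earlier example of a metric space on which radial networks fail to be dense in probability.

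Our proofs borrow several ideas. Random thinning at a suitable dyadic rate, with the aim of covering a point exactly once, goes back to \citet{ValiantVazirani1986}. Random sets of geometrically growing sizes are the standard obstacle to it, see \citet{AlonEtAl1991} and \citet{DemaineEtAl2008}. Random radii are familiar from random partitions of metric spaces, see \citet{CalinescuEtAl2005}. From \citet{Davies1971} we take the device of stacking finite spaces so that the largest distance on one level equals the smallest distance on the level before.

The series (\ref{series}) arises from an interaction between the scales. Informally, suppose that a ball of radius $2^{-j}$ meets about $e^T$ others, where $T\approx h_j/j$, and put $\kappa=(\log T)/T$. Balls of this radius can remove the error on a fraction $\kappa$ of the points they touch. At the other points they leave an error which oscillates on the next $1/\kappa$ dyadic scales and cannot be treated before these have passed. The progress per scale is thus $\kappa^2$. We show that this rate can always be attained, and that on suitable spaces no choice of coefficients does better.

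Section \ref{kernels} collects definitions and known facts on kernels and radial networks, and Section \ref{tools} lists the classical theorems that we use. Section \ref{results} contains the two halves of the result, Theorems \ref{thm.sufficient} and \ref{thm.necessary}, their combination in Theorem \ref{thm.main}, and examples.

\section{Kernels and radial networks}\label{kernels}

Throughout, $(\cX,d)$ is a compact metric space, $B(a,r)$ is the closed ball with center $a$ and radius $r$, and measures are Borel measures. We write $[n]:=\{1,\dots,n\}$, $\log^+:=\max\{\log,0\}$, and
$$
 \overline{t}:=\max\{-1,\min\{1,t\}\},\qquad t\in\R,
$$
for the clipped value of $t$. For a probability measure $\mu$ on $\cX$, the space $L_0(\mu)$ of measurable real functions carries the topology of convergence in probability, which is metrized by the Ky Fan metric, see \citet[Thm.~9.2.2]{Dudley2002}. \emph{Dense in probability} means dense in $L_0(\mu)$.

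The Gaussian RBF of width $\gamma>0$ is $k_\gamma(x,a):=\exp(-d(x,a)^2/\gamma^2)$. It is positive definite for all $\gamma$ if and only if $\cX$ is isometric to a subset of a Hilbert space, see \citet{Schoenberg1938}. In this case each $k_\gamma$ is universal, i.e., the functions $k_\gamma(\cdot,a)$, $a\in\cX$, span a dense subspace of $C(\cX)$, see \citet{ChristmannSteinwart2010}. On other spaces the matrix belonging to one fixed width may be singular, so we let the width vary. We fix an interval $\Gamma\subset(0,\infty)$ of positive length, which may be arbitrarily short.

\begin{definition}
The spaces of \emph{Gaussian networks}, \emph{step networks}, and \emph{radial networks} on $\cX$ are
\begin{align*}
 \cG(\cX)&:=\mathrm{span}\{k_\gamma(\cdot,a): a\in\cX,\ \gamma\in\Gamma\},\\
 \cS(\cX)&:=\mathrm{span}\{\eins_{B(a,r)}: a\in\cX,\ r>0\},\\
 \Rad(\cX)&:=\mathrm{span}\{\phi(d(\cdot,a)): a\in\cX,\ \phi:[0,\infty)\to\R\text{ measurable}\}.
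\end{align*}
\end{definition}

The following standard fact shows that the shape of the radial function does not matter.

\begin{lemma}\label{lem.profile}
For every probability measure $\mu$ on $\cX$, the spaces $\cG(\cX)$, $\cS(\cX)$, and $\Rad(\cX)$ have the same closure in $L_0(\mu)$. A finite signed measure annihilates $\cG(\cX)$ if and only if it vanishes on all balls.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{lem.profile}}]
Let $I:=[0,\mathrm{diam}\,\cX]$. If a finite signed measure $\nu$ on $I$ annihilates $s\mapsto e^{-s^2/\gamma^2}$ for all $\gamma\in\Gamma$, then the entire function $z\mapsto\int e^{-zs^2}d\nu(s)$ is zero. So $\nu$ annihilates all polynomials in $s^2$, and $\nu=0$. Hence these Gaussians span a dense subspace of $C(I)$. Both $C(I)$ and the span of the functions $\eins_{[0,r]}$, $r>0$, are dense in probability for every distribution on $I$. Both assertions follow by passing to the image measures under the maps $d(\cdot,a)$.
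\end{proof}

\section{Lusin's theorem and two inequalities}\label{tools}

We need Lusin's theorem in the following form, see \citet[Thm.~7.5.2]{Dudley2002}.

\begin{theorem}[Lusin]\label{thm.lusin}
Let $\mu$ be a probability measure on $\cX$, $f:\cX\to\R$ be measurable, and $\e>0$. Then $f$ is continuous on some compact set of measure greater than $1-\e$.
\end{theorem}

The next bound on the concentration of a sum is due to \citet{Esseen1968}.

\begin{theorem}[Esseen]\label{thm.esseen}
There is an absolute constant $C$ such that, for independent and identically distributed real random variables $Z_1,Z_2,\dots$ and all $s\in\N$,
$$
 \sup_{c\in\R}\Prob\bigl(|Z_1+\dots+Z_s-c|\le4\bigr)\le C\bigl(s\,\Ex\min\{1,(Z_1-Z_2)^2\}\bigr)^{-1/2}.
$$
\end{theorem}

We only apply it when $\Prob(Z_1=0)\ge\frac12$. Then the expectation on the right is at least $\frac12\Ex\min\{1,Z_1^2\}$. For the last inequality we refer to \citet[Thm.~3.1]{DevroyeLugosi2001}.

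\begin{theorem}[Vapnik--Chervonenkis]\label{thm.vc}
Let $\Pi$ be a distribution on a countable set and $\Pi_n$ be the empirical measure of $n$ independent draws. Let $\mathcal A$ be a class of sets which has at most $\Delta$ different traces on any $n$ points. Then, with an absolute constant $C$,
$$
 \Ex\sup_{A\in\mathcal A}|\Pi_n(A)-\Pi(A)|\le C\sqrt{\log(2\Delta)/n}.
$$
\end{theorem}

To bound $\Delta$, recall that $\ell$ affine functions on $\R^p$ realize at most $(2\ell+1)^p$ sign patterns in $\{-,0,+\}^\ell$.

\section{Results}\label{results}

Let $(h_j)_{j\in\N}$ be a nondecreasing sequence of positive numbers. By summing over dyadic blocks we see that (\ref{series}) is equivalent to
\begin{equation}\label{condensed}
 \sum_{k=0}^\infty\frac{(k+1)^2\,8^k}{h_{2^k}^2}=\infty .
\end{equation}

We begin with sufficiency. The first lemma describes one correction step. It compares the measure of the points which are covered exactly once with the average number of scales on which the new spheres remain visible.

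\begin{lemma}\label{lem.step}
For every $\theta\in(0,1)$ there is a number $T_\theta$ with the following property. Let $\mu$ be a probability measure on $\cX$, $r>0$, $T\ge T_\theta$, and $\kappa:=(\log T)/T$. Let $S$ be a measurable set with $\mu(S)\ge\theta$ and
\begin{equation}\label{doubling}
 0<\mu(B(x,8r))\le e^T\mu(B(x,r/2))
\end{equation}
for all $x\in S$. Then there are a finite set $A\subset S$ and a radius $\rho\in[r,2r]$ such that
\begin{equation}\label{stepbounds}
 \kappa^2\Bigl(1+\int\log^+\frac r\delta\,d\mu\Bigr)\le10^4p
 \qquad\text{and}\qquad
 \int\Bigl(\frac r\delta\Bigr)^{1/2}d\mu\le e^T .
\end{equation}
Here $\delta(x):=\min_{a\in A}|d(x,a)-\rho|$, and $p$ is the measure of the set of points which lie in exactly one of the balls $B(a,\rho)$, $a\in A$.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{lem.step}}]
All estimates are for $T$ sufficiently large in terms of $\theta$. Let $A_0\subset S$ be maximal with mutual distances greater than $r$, and let $n_s(x)$ be the number of points of $A_0$ in $B(x,s)$. Then $n_r\ge1$ on $S$. Moreover $n_{2r}\le e^T$ on $\cX$. Indeed, the balls $B(a,r/2)$ with $a\in A_0\cap B(x,2r)$ are disjoint. If $a^*$ is the center of one with the least measure, all of them lie in $B(a^*,8r)$, and (\ref{doubling}) applies to $a^*$.

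Divide $[r,2r]$ into $Q:=\lceil T^3\rceil$ intervals of length $\eta:=r/Q$. For fixed $x$, the function $s\mapsto1+n_s(x)$ grows by a factor greater than $3/2$ on at most $3T$ of them. Hence there is an interval $[s,s+\eta]$ on which this happens only for $x$ in a set $E$ with $\mu(E)\le3T^{-2}$. Since the counts are integers, $n_{s+\eta}\le2n_s$ outside $E$. Put
$$
 w_t:=\mu\{x\notin E: 2^t\le n_s(x)<2^{t+1}\},\qquad t=0,1,2,\dots
$$
Then $\sum_tw_t\ge\theta/2$, and $w_t=0$ for $t>2T$. Fix $t$ which maximizes $w_te^{\kappa t/10}$. As $e^{2\kappa T/10}=T^{1/5}$, we get
\begin{equation}\label{hazard}
 w_t\ge\tfrac16\theta T^{-6/5}\qquad\text{and}\qquad w_{t+l}\le w_te^{-\kappa l/10},\quad l\ge1 .
\end{equation}

Let $A$ contain each point of $A_0$ independently with probability $\pi:=2^{-t-3}$. Independently, let $\rho$ be uniform on the middle third of $[s,s+\eta]$. If $x$ belongs to the set defining $w_t$, then $n:=n_\rho(x)$ satisfies $\frac18\le n\pi\le\frac12$. So $x$ is covered exactly once with conditional probability $n\pi(1-\pi)^{n-1}\ge\frac1{16}$. Thus $\Ex p\ge w_t/16$.

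For all $x\in\cX$ and $y>0$ we have, with $\min\emptyset=\infty$,
$$
 \Prob(\delta(x)\le ry)\le\Lambda(x)\,y,\qquad \Lambda(x):=3Q\max\{1,2\pi n_{s+\eta}(x)\}.
$$
This is trivial if $ry\ge\eta/3$. Otherwise only centers in $B(x,s+\eta)$ matter, and each contributes at most $6\pi Qy$. Integrating the tail bound gives
$$
 \Ex\log^+\frac r{\delta(x)}\le1+\log\Lambda(x),\qquad \Ex\Bigl(\frac r{\delta(x)}\Bigr)^{1/2}\le2\Lambda(x)^{1/2}.
$$
Now $\Lambda\le3Qe^T$ everywhere, and $\Lambda(x)\le3Q\,2^l$ if $x\notin E$, $l\ge0$, and $n_s(x)<2^{t+l+1}$. Denote the two integrals in (\ref{stepbounds}) by $I_1$ and $I_2$. By (\ref{hazard}) and $\sum_{l\ge1}le^{-\kappa l/10}\le100\kappa^{-2}$,
\begin{align*}
 \Ex I_1&\le1+\log(3Q)+T\mu(E)+\sum_{l\ge1}l\,w_{t+l}\le200\,w_t\kappa^{-2},\\
 \Ex I_2&\le2(3Qe^T)^{1/2}\le e^Tw_t/48 .
\end{align*}
Comparing expectations, we find a realization with
$$
 p\ge\frac{w_t}{48}+\frac{\kappa^2I_1}{9600}+e^{-T}I_2 .
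$$
Since $w_t\ge\kappa^2$ and $p\le1$, it satisfies (\ref{stepbounds}).
\end{proof}

\begin{theorem}\label{thm.sufficient}
Assume (\ref{series}). Let $\cX$ be a compact metric space satisfying (\ref{entropy}), and let $\mu$ be a probability measure on $\cX$.
\begin{enumerate}
\item[(i)] For every measurable $f:\cX\to\R$ with finitely many values and every $\e>0$ there is $g\in\cS(\cX)$ with $\mu(f\ne g)<\e$.
\item[(ii)] $\cG(\cX)$ is dense in $L_0(\mu)$.
\end{enumerate}
\end{theorem}

Part (i) is a statement of Lusin type, with exact equality outside a small set. Applied to indicator functions, the theorem also covers outputs in a separable Hilbert space, if the coefficients in (\ref{network}) are taken from that space.

\begin{proof}[\textbf{Proof of Theorem \ref{thm.sufficient}}]
Part (ii) follows from part (i) and Lemma \ref{lem.profile}. For part (i), Theorem \ref{thm.lusin} allows us to replace $\cX$ by a compact subset of almost full measure on which $f$ is continuous, and $\mu$ by its normalized restriction. We may therefore assume that $f$ is constant on every ball of some fixed positive radius. We may also assume $\log\cN(\cX,r_j)\le h_j$ for $j\ge1$, where $r_j:=2^{-j}$. Suppose that, for some $\theta>0$,
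\begin{equation}\label{contra}
 \mu(f\ne g)\ge3\theta\qquad\text{for all }g\in\cS(\cX).
\end{equation}

\emph{Step 1: admissible scales.} Put $H_j:=-\int\log\mu(B(x,r_j))\,d\mu(x)$. This is nonnegative and nondecreasing in $j$. It is at most the Shannon entropy of any partition into sets of diameter at most $r_j$, so $H_j\le h_j$. For $2^k\le j<2^{k+1}$ let
$$
 T_j:=\max\Bigl\{2^{k/4},\ \frac{8h_{2^{k+1}}}{\theta\,2^k}\Bigr\},\qquad\kappa_j:=\frac{\log T_j}{T_j},
$$
and let $D_j$ be the set of all $x$ which satisfy (\ref{doubling}) with $r=r_j$ and $T=T_j$. The numbers
$$
 \int\log\frac{\mu(B(x,8r_j))}{\mu(B(x,r_j/2))}\,d\mu(x)=H_{j+1}-H_{j-3},\qquad 2^k\le j<2^{k+1},
$$
have sum at most $4h_{2^{k+1}}$. So at least half of them are at most $\theta T_j$, and for these $j$ Markov's inequality gives $\mu(D_j)\ge1-\theta$. The sum of $\kappa_j^2$ over these $j$ is at least
$$
 c\min\bigl\{k^22^{k/2},\ k^28^k/h_{2^{k+1}}^2\bigr\},
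$$
where $c>0$ depends only on $\theta$. By (\ref{condensed}), the sum of these bounds over $k$ diverges.

Call $j$ \emph{admissible} if $j\ge j_0$, $\mu(D_j)\ge1-\theta$, and $T_j\le j^{3/4}$. Here $j_0$ is so large that $T_j\ge\max\{T_\theta,2e\}$ for $j\ge j_0$ and that $f$ is constant on balls of radius $2r_{j_0}$. The indices with $T_j>j^{3/4}$ contribute a finite amount to $\sum_j\kappa_j^2$. Hence
\begin{equation}\label{admissible}
 \sum_{j\text{ admissible}}\kappa_j^2=\infty .
\end{equation}
For $j_0\le i<j\le2i$ we have $T_j\ge T_i/2$, and therefore $\kappa_j\le2\kappa_i$.

\emph{Step 2: successive corrections.} Start with $g=0$ and go through the admissible $j$ in increasing order. Each $j$ is either \emph{used} or \emph{skipped}. A used index $i$ comes with a function $\delta_i$ and a number $p_i$ from Lemma \ref{lem.step}. When $j$ is reached, put
$$
 Z_j:=\{x:\delta_i(x)\le2r_j\text{ for some used }i<j\}.
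$$
If $\mu(Z_j)\ge\theta$, we skip $j$. Otherwise $S:=(\{f\ne g\}\cap D_j)\setminus Z_j$ has measure at least $\theta$ by (\ref{contra}). Then we use $j$. We apply Lemma \ref{lem.step} to $S$, $r_j$, and $T_j$, obtain $A$, $\rho$, $\delta_j$, and $p_j$, and replace $g$ by
$$
 g+\sum_{a\in A}\bigl(f(a)-g(a)\bigr)\eins_{B(a,\rho)} .
$$
Let $a\in A$. As $a\notin Z_j$, the indicator function of each earlier ball is constant on $B(a,2r_j)$. So the old error $f-g$ is a nonzero constant on $B(a,\rho)$. Consequently, points with error zero lie in none of the new balls, and at points in exactly one new ball a nonzero error becomes zero. Thus $\mu(f=g)$ grows by at least $p_j$, and
\begin{equation}\label{used}
 \sum_{j\text{ used}}p_j\le1,\qquad \sum_{j\text{ used}}\kappa_j^2\le10^4 .
\end{equation}

\emph{Step 3: skipped scales.} By the definition of $Z_j$,
$$
 \theta\sum_{j\text{ skipped}}\kappa_j^2\le\sum_{i\text{ used}}\ \sum_{j>i}\kappa_j^2\,\mu\bigl(r_i/\delta_i\ge2^{j-i-1}\bigr).
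$$
Fix a used $i$. By the first inequality in (\ref{stepbounds}), the terms with $j\le2i$ add up to at most
$$
 4\kappa_i^2\Bigl(1+\frac1{\log2}\int\log^+\frac{r_i}{\delta_i}\,d\mu\Bigr)\le8\cdot10^4p_i .
$$
By the second inequality, the terms with $j>2i$ add up to at most
$$
 e^{T_i}\sum_{j>2i}2^{-(j-i-1)/2}\le4\exp(i^{3/4})\,2^{-i/2}.
$$
Both bounds are summable over the used $i$. Together with (\ref{used}) this contradicts (\ref{admissible}).
\end{proof}

We turn to necessity. The next lemma provides one level of the counterexample. A point of this level is a pair $(v,\omega)$, where $\omega$ acts as a very small perturbation of $v$, and $\sigma$ measures similarity. Part (b) says that a step network can only make progress if it becomes sensitive to $\omega$ on a set which is about $m$ times as large.

\begin{lemma}\label{lem.level}
There are absolute constants $C$ and $R_0\in\N$ with the following property. Let $R,m\in\N$ with $R_0\le R\le2^m$, and put $K:=R\,2^m$. Then there are a finite set $V$ with $\log|V|\le Cm\log R$ and a symmetric function $\sigma:(V\times[R])^2\to\{0,\dots,K\}$ such that:
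\begin{enumerate}
\item[(a)] For all $v\in V$, $\omega,\omega'\in[R]$, and $w\in V\times[R]$,
$$
 \sigma((v,\omega),(v,\omega'))=K,\qquad|\sigma((v,\omega),w)-\sigma((v,\omega'),w)|\le R .
$$
\item[(b)] Let $W$ be the span of the functions $\eins_{\{\sigma(\cdot,w)\ge k\}}$, $w\in V\times[R]$, $k\in[K]$. Call $v$ \emph{rough} for $G\in W$ if $|G(v,\omega)-G(v,\omega')|>4$ for all $\omega\ne\omega'$. If $(v,\omega)$ is uniform on $V\times[R]$, then for all $G\in W$ and $c\in\R$
\begin{equation}\label{tradeoff}
 \Ex\bigl(\min\{1,|G|\}\,\eins_{\{|G-c|\le2\}}\bigr)\le\frac Cm\,\Prob(v\text{ is rough for }G)+\frac CR .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{lem.level}}]
The letter $C$ denotes absolute constants which may change from line to line, and $R_0\ge16$ is chosen large in terms of them. In particular $m\ge4$. Put
$$
 J:=m(17+\lceil\log R\rceil),\qquad S:=2^J,\qquad M:=S^8,\qquad q:=1-1/K .
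$$
We first prove (\ref{tradeoff}) for a distribution $\Pi$ on a countable set of vertices, and then obtain $V$ by sampling from $\Pi$.

\emph{Step 1: the vertices.} Consider the indefinite symmetric bilinear form $[\cdot,\cdot]$ on $\R^6$ with block diagonal matrix $\mathrm{diag}(A,A)$, and the vector $b$, where
$$
 A:=\begin{pmatrix}0&1&1\\1&0&1\\1&1&0\end{pmatrix},\qquad b:=\tfrac12(1,1,1,-1,1,1).
$$
The products $[b,e_\nu]$ with the unit vectors are $1,1,1,1,0,0$. Hence
\begin{equation}\label{gadget}
 [b,b]=1,\qquad[e_\nu,e_\nu]=0,\qquad[u,u']\in\{0,1\}\ \text{ for }u,u'\in\{b,e_1,\dots,e_6\}.
\end{equation}
Equip $\R^{6M}$ with the orthogonal sum of $M$ copies of this form. We call the copies \emph{blocks}. Let $b^{(i)}$ be the vector $b$ in block $i$, and let $e_y$, $y\in[M]\times[6]$, be the unit vectors.

A \emph{vertex} is a tuple $v=(i,(y_l,\lambda_l)_{l\le s})$ with $i\in[M]$, $y_l\in[M]\times[6]$, and integers $\lambda_l\ge0$. Its blocks are $i$ and the blocks of $y_1,\dots,y_s$. We define
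$$
 u_k(v,\omega):=b^{(i)}+\sum_{l:\ \lambda_l-\omega\ge k}e_{y_l},\qquad k\in[K],\ \omega\in[R].
$$
To draw a vertex from $\Pi$, first draw a \emph{layer} $t\in[J]$ with probability $\pi_t:=\pi_1e^{-(t-1)/m}$, where $\pi_1$ is the normalizing constant, and put $s:=2^t$. Then draw all entries independently, with $i$ and $y_l$ uniform and $\Prob(\lambda_l\ge n)=q^n/2$ for $n\ge1$. We use the formula for $\pi_t$ also if $t>J$.

In Steps 2 to 4 we prove (\ref{tradeoff}) for $v\sim\Pi$, an independent uniform $\omega$, and every function
\begin{equation}\label{linear}
 G(v,\omega)=\sum_{k=1}^K\xi_k\bigl(u_k(v,\omega)\bigr),
\end{equation}
where $\xi_1,\dots,\xi_K$ are linear functionals on $\R^{6M}$.

\emph{Step 2: $G$ is a sum of independent terms.} For integers $n$ put $\chi(y,n):=\sum_{1\le k\le\min\{n,K\}}\xi_k(e_y)$, which is zero for $n\le0$. Then
$$
 G(v,\omega)=Z_0+\sum_{l=1}^s\chi(y_l,\lambda_l-\omega),\qquad Z_0:=\sum_{\nu=1}^6b_\nu\,\chi((i,\nu),K).
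$$
Let $\zeta_\omega:=\chi(y_1,\lambda_1-\omega)$ for all integers $\omega\ge0$. These variables vanish simultaneously with probability at least $\frac12$. For every bounded function $\phi$ with $\phi(y,n)=0$ for $n\le0$, the choice of the law of $\lambda_1$ gives
\begin{equation}\label{shift}
 \Ex\phi(y_1,\lambda_1-\omega)=q^\omega\,\Ex\phi(y_1,\lambda_1).
\end{equation}
Note that $q^\omega\ge\frac12$ for $\omega\le R$. The functional $\|Z\|_0:=(\Ex\min\{1,Z^2\})^{1/2}$ satisfies the triangle inequality. Put
$$
 \alpha:=\|\zeta_0\|_0^2,\qquad\beta:=\Ex\,\overline{\zeta_0}.
$$
If $\alpha=0$, then $G=0$ and there is nothing to prove. So let $\alpha>0$.

Since $\Prob(\lambda_1\ge K)\ge\frac18$, we have $\|\chi(y_1,K)\|_0^2\le8\alpha$, and hence $\|Z_0\|_0^2\le C\alpha$. Fix the layer and $\omega$. Clipping changes one of the other $s$ terms with probability at most $s\alpha$. By (\ref{shift}), the sum of the clipped terms has mean $sq^\omega\beta$ and variance at most $s\alpha$. Therefore
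\begin{equation}\label{concentration}
 \|G(\cdot,\omega)-sq^\omega\beta\|_0^2\le Cs\alpha .
\end{equation}
On the other hand, Theorem \ref{thm.esseen} and (\ref{shift}) yield
\begin{equation}\label{spread}
 \Prob(|G(\cdot,\omega)-c|\le2)\le C(s\alpha)^{-1/2}.
\end{equation}
Now let $1\le\omega<\omega'\le R$ and $j:=\omega'-\omega$. The telescoping sum $\zeta_0=\sum_{n\ge0}(\zeta_{nj}-\zeta_{(n+1)j})$ and (\ref{shift}) show that
$$
 \sqrt\alpha\le\sum_{n\ge0}q^{nj/2}\|\zeta_0-\zeta_j\|_0\le2K\|\zeta_0-\zeta_j\|_0 .
$$
Using (\ref{shift}) once more we get $\|\zeta_\omega-\zeta_{\omega'}\|_0^2\ge\alpha/(8K^2)$. So, again on a fixed layer, Theorem \ref{thm.esseen} gives
\begin{equation}\label{spreaddiff}
 \Prob\bigl(|G(\cdot,\omega)-G(\cdot,\omega')|\le4\bigr)\le CK(s\alpha)^{-1/2}.
\end{equation}

\emph{Step 3: few layers contribute to the left side of (\ref{tradeoff}).} Let $t_0$ be the least integer $t\ge1$ with $2^t(\alpha+|\beta|)>1$. Let $\psi_t$ be the expectation in (\ref{tradeoff}), conditioned on layer $t$. We distinguish three cases.

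If $t<t_0$, then (\ref{concentration}) gives $\psi_t\le C\sqrt{s\alpha}+s|\beta|\le C2^{-(t_0-t)/2}$. As $e^{1/m}<\sqrt2$, it follows that $\sum_{t<t_0}\pi_t\psi_t\le C\pi_{t_0}$.

If $t\ge t_0$ and $s\alpha>\frac12$, we use (\ref{spread}). The sum of these $\psi_t$ is at most $C$.

If $t\ge t_0$ and $s\alpha\le\frac12$, then $s|\beta|>\frac12$. By (\ref{concentration}) we have $\psi_t\le Cs\alpha$, unless $|sq^\omega\beta-c|\le3$ for some $\omega\in[R]$. In that case
$$
 \max\{\tfrac12,|c|-3\}\le s|\beta|\le2(|c|+3).
$$
The ratio of the two bounds is at most $26$, so this concerns at most five layers. Hence the sum of these $\psi_t$ is at most $C$ as well.

Since $\pi_t$ is decreasing, the left side of (\ref{tradeoff}) is at most $C\pi_{t_0}$.

\emph{Step 4: many layers are rough.} If $t_0>J-17m$, then $\pi_{t_0}\le e^{-(J-17m)/m}\le1/R$, and (\ref{tradeoff}) follows. Otherwise consider the $14m$ layers with $t_0+3m\le t<t_0+17m$. As $K^2R^9\le2^{13m}$, at most $13m$ of them satisfy $R^{-3}<s\alpha<K^2R^6$. We claim that on each of the others $v$ is rough with probability at least $1-C/R\ge\frac12$.

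If $s\alpha\ge K^2R^6$, this follows from (\ref{spreaddiff}) and a union bound over the pairs $\omega<\omega'$. Let $s\alpha\le R^{-3}$. Since $s(\alpha+|\beta|)>2^{3m}\ge16K$, we have $s|\beta|>12K$. The numbers $sq^\omega\beta$, $\omega\in[R]$, thus have mutual distances at least $s|\beta|/(2K)>6$. By (\ref{concentration}), with probability at least $1-CR^{-2}$ every $G(v,\omega)$ is within distance one of $sq^\omega\beta$. This proves the claim.

We conclude that $\Pi(v\text{ is rough})\ge\frac12me^{-17}\pi_{t_0}$. With Step 3 this gives (\ref{tradeoff}) under $\Pi$.

\emph{Step 5: sampling.} Draw $n:=S^{10}$ independent vertices from $\Pi$. Let $\mathcal A$ consist of the sets $\{v: v\text{ is rough for }G\}$ and
$$
 \{v:|G(v,\omega)|>z,\ |G(v,\omega)-c|\le2\},\qquad \omega\in[R],\ z,c\in\R,
$$
for all $G$ of the form (\ref{linear}). For a given vertex, membership in these sets is decided by the signs of at most $2R^2$ affine functions of $(\xi_1,\dots,\xi_K,z,c)\in\R^{6MK+2}$. So Theorem \ref{thm.vc} applies with $\Delta=(R+1)(4R^2n+1)^{6MK+2}$. As $KR^2\le S$,
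$$
 \Ex\sup_{A\in\mathcal A}|\Pi_n(A)-\Pi(A)|\le C\sqrt{K\log S}/S\le C/R .
$$

Call a member of the sample \emph{bad} if its $s+1$ blocks are not all different, or if it has two different blocks in common with another member. The expected fraction of bad members is at most
$$
 \frac{(S+1)^2}{M}+\frac{n(S+1)^4}{M^2}\le\frac{20}{S^2}\le\frac1R .
$$
Fix a sample for which the above supremum and this fraction are both at most $C/R\le\frac12$, and let $V$ be the set of its members which are not bad. Then $\log|V|\le10J\le Cm\log R$. On $\mathcal A$, the uniform distribution on $V$ differs from $\Pi$ by at most $C/R$. Because $\min\{1,|G|\}=\int_0^1\eins_{\{|G|>z\}}dz$, inequality (\ref{tradeoff}) holds on $V\times[R]$ for all $G$ of the form (\ref{linear}).

\emph{Step 6: the similarity.} For $w=(v,\omega)$ and $w'=(v',\omega')$ in $V\times[R]$ put
$$
 \sigma(w,w'):=\sum_{k=1}^K[u_k(w),u_k(w')].
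$$
If $v=v'$, every term equals $1$ by (\ref{gadget}), since the blocks of $v$ are different. If $v$ and $v'$ have no block in common, every term is $0$. Otherwise they have exactly one block in common, and by (\ref{gadget})
$$
 [u_k(w),u_k(w')]=\iota\,\eins_{\{k\le\tau\}}\eins_{\{k\le\tau'\}} .
$$
Here $\iota\in\{0,1\}$ depends only on $v$ and $v'$. The number $\tau$ equals $K$ if the common block is the block $i$ of $v$, and it equals $\lambda_l-\omega$ if it is the block of $y_l$. The number $\tau'$ is defined in the same way from $w'$. These formulas prove (a). They also show that $\eins_{\{\sigma(w,w')\ge k\}}=[u_k(w),u_k(w')]$ in all cases. Hence every $G\in W$ has the form (\ref{linear}), and (b) follows from Step 5.
\end{proof}

\begin{theorem}\label{thm.necessary}
Assume that the series in (\ref{series}) converges, and let $\tau>0$. Then there are a norm $\|\cdot\|$ on $\ell_2$ with $\|\cdot\|_2\le\|\cdot\|\le(1+\tau)\|\cdot\|_2$, a compact subset $\cX$ of $(\ell_2,\|\cdot\|)$ satisfying (\ref{entropy}), a probability measure $\mu$ on $\cX$, and a $1$-Lipschitz function $f:\cX\to[0,\frac12]$ such that
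\begin{equation}\label{failure}
 \lim_{\e\to0}\ \sup_{g\in\Rad(\cX)}\mu\bigl(|f-g|\le\e\bigr)=0 .
\end{equation}
\end{theorem}

Denseness in probability would make the supremum in (\ref{failure}) equal to one for every $\e>0$. The number of terms of $g$, its coefficients, and its radial functions are unrestricted.

\begin{proof}[\textbf{Proof of Theorem \ref{thm.necessary}}]
In Steps 1 to 4 we construct an abstract compact metric space with the required properties. Step 5 embeds it into $\ell_2$. Constants may now depend on the sequence $(h_j)$.

\emph{Step 1: parameters.} Let $c_k$ be the terms of the series in (\ref{condensed}), and put
$$
 c_k':=(k+1)^{-2}+\sum_{l\ge k}2^{k-l}c_l .
$$
Then $\sum_kc_k'<\infty$, $c_k'\ge c_k$, and $c_l'\ge2^{l-k}c_k'$ for $l\le k$. Define
$$
 R_j:=R_0j^3,\qquad m_j:=\Bigl\lceil C_0\sqrt{2^k/c_k'}\,\Bigr\rceil\quad\text{for }2^k\le j<2^{k+1},
$$
where $C_0$ is so large that $R_j\le2^{m_j}$ for all $j$. Then
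\begin{equation}\label{parameters}
 m_j=O(j),\qquad\sum_j\frac{m_j}{R_j}<\infty,\qquad\sum_j\frac1{m_j^2}<\infty .
\end{equation}
Moreover, for $2^k\le j<2^{k+1}$,
\begin{equation}\label{budget}
 \sum_{i\le j}m_i\log R_i\le C\sum_{l\le k}\frac{(l+1)2^{3l/2}}{\sqrt{c_l'}}\le C\,\frac{(k+1)2^{3k/2}}{\sqrt{c_k'}}\le Ch_{2^k}\le Ch_j .
\end{equation}
Let $K_j$, $V_j$, $\sigma_j$, and $W_j$ be given by Lemma \ref{lem.level} for $R_j$ and $m_j$.

\emph{Step 2: the space.} Let $\cX:=\prod_{j\ge1}(V_j\times[R_j]\times[R_j])$, with points $x=(v_j,\omega_j,z_j)_{j\ge1}$, and let $\mu$ be the product of the uniform distributions. The coordinates $z_j$ will serve to define $f$. The $i$-th \emph{prefix} of $x$ is
$$
 p_i(x):=\bigl((v_j,z_j)_{j<i},\ (\omega_j)_{j+m_j\le i}\bigr).
$$
Thus $p_1$ is empty, $p_{i+1}$ determines $p_i$, and $\omega_j$ enters the prefixes with a delay of $m_j$ levels. We write $\sigma_i(x,y)$ for the value of $\sigma_i$ at the coordinates $(v_i,\omega_i)$ of $x$ and of $y$. For $x\ne y$ let $i(x,y)$ be the largest $i$ with $p_i(x)=p_i(y)$, and put
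$$
 d(x,y):=2^{-i}\Bigl(2-\frac{\sigma_i(x,y)}{K_i}\Bigr)\in[2^{-i},2^{1-i}],\qquad i=i(x,y).
$$
We also put $i(x,x):=\infty$ and $d(x,x):=0$.

To check the triangle inequality, name three different points so that $i(x,a)=i(y,a)=:i\le i':=i(x,y)$. If $i'=i$, all three distances lie in $[2^{-i},2^{1-i}]$, which suffices. Let $i'>i$. Then $d(x,y)$ is the smallest of the three distances, and $x$ and $y$ have the same $v_i$. If $i'\ge i+m_i$, they also have the same $\omega_i$, so $d(x,a)=d(y,a)$. Otherwise Lemma \ref{lem.level}(a) gives
$$
 |d(x,a)-d(y,a)|\le2^{-i}R_i/K_i=2^{-i-m_i}\le2^{-i'}\le d(x,y).
$$
Hence $d$ is a metric. It induces the product topology, so $\cX$ is compact. The level sets of $p_{j+1}$ have diameter at most $2^{-j}$, and there are at most $\prod_{i\le j}|V_i|R_i^2$ of them. So (\ref{entropy}) follows from (\ref{budget}).

Balls of radius at least one equal $\cX$. For $2^{-i}\le r<2^{1-i}$ we have
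$$
 B(a,r)=\{x:p_i(x)=p_i(a),\ \sigma_i(x,a)\ge k\},\qquad k:=\lceil K_i(2-2^ir)\rceil\in[K_i].
$$
Indeed, points with $i(x,a)<i$ belong to neither set. Points with $i(x,a)>i$ belong to both, since they satisfy $d(x,a)\le2^{-i}$ and $\sigma_i(x,a)=K_i$. For $i(x,a)=i$ the two conditions agree by the definition of $d$. Consequently, every $g\in\cS(\cX)$ is a finite sum
\begin{equation}\label{levels}
 g=G_0+G_1+G_2+\cdots,\qquad G_i(x)=G_{i,p_i(x)}(v_i,\omega_i)\quad(i\ge1),
\end{equation}
where $G_0$ is constant and all $G_{i,p}$ belong to $W_i$.

\emph{Step 3: the target.} Choose $\e_j>0$ which decrease so fast that $\e_jR_j\le2^{-j-1}$ and $\sum_{j>n}\e_jR_j\le\e_n/10$ for all $j$ and $n$. Define
$$
 f(x):=\sum_{j\ge1}\e_jz_j,\qquad f_n(x):=\frac5{\e_n}\sum_{j\le n}\e_jz_j .
$$
Then $0\le f\le\frac12$ and $|f(x)-f(y)|\le2^{-i(x,y)}\le d(x,y)$. If $|f-g|\le\e_n/10$ at some point, then $|f_n-5g/\e_n|\le1$ there. It is therefore enough to prove
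\begin{equation}\label{goal}
 \lim_{n\to\infty}\ \sup_{g\in\cS(\cX)}\mu(|f_n-g|\le1)=0 .
\end{equation}
This gives (\ref{failure}) for $\cS(\cX)$, and Lemma \ref{lem.profile} carries it over to $\Rad(\cX)$ at the price of halving $\e$.

\emph{Step 4: proof of (\ref{goal}).} Expectations refer to $\mu$. Write $g$ as in (\ref{levels}), and put $F_i:=G_0+\dots+G_i$ and $\phi(t):=\min\{1,\max\{0,2-|t|\}\}$. The function $F_n$ does not depend on $z_n$, whereas a change of $z_n$ changes $f_n$ by at least $5$. Hence $\Ex\phi(F_n-f_n)\le1/R_n$. For $i>n$,
$$
 \phi(F_i-f_n)-\phi(F_{i-1}-f_n)\le Y_i:=\min\{1,|G_i|\}\,\eins_{\{|F_i-f_n|\le2\}} .
$$
Summation yields
\begin{equation}\label{telescope}
 \mu(|f_n-g|\le1)\le\frac1{R_n}+\sum_{i>n}\Ex Y_i .
\end{equation}

Let $U_j$ be the event that $v_j$ is rough for $G_{j,p_j(x)}$. Let $Q_i$ be the event that no $U_j$ with $j<i<j+m_j$ occurs.

Suppose that $j<i<j+m_j$. None of $p_1,\dots,p_i$ involves $\omega_j$. So neither $U_j$ nor $F_i-f_n-G_j$ depends on $\omega_j$. If all other coordinates are fixed and $U_j$ occurs, at most one value of $\omega_j$ gives $|F_i-f_n|\le2$. Thus $\Ex(Y_i\eins_{U_j})\le1/R_j$, and
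\begin{equation}\label{noisy}
 \sum_{i>n}\Ex\bigl(Y_i\eins_{\cX\setminus Q_i}\bigr)\le\sum_{j:\ j+m_j>n}\frac{m_j}{R_j}.
\end{equation}

Next let $i>n$ and fix all coordinates with index less than $i$. They determine $p_i$, the event $Q_i$, and the number $c:=f_n-F_{i-1}$, while $(v_i,\omega_i)$ is still uniform. Lemma \ref{lem.level}(b) gives
$$
 \Ex(Y_i\eins_{Q_i})\le\frac C{m_i}\,\mu(U_i\cap Q_i)+\frac C{R_i}.
$$
The events $U_j\cap Q_j$ and $U_i\cap Q_i$ are disjoint if $j<i<j+m_j$. On the range $2^k\le i<2^{k+1}$ the delay $m_i$ has a constant value $m$. So no point lies in more than $2^k/m+1\le C2^k/m$ of the events $U_i\cap Q_i$ from this range, and
$$
 \sum_{2^k\le i<2^{k+1}}\frac{\mu(U_i\cap Q_i)}{m_i}\le C\sum_{2^k\le i<2^{k+1}}\frac1{m_i^2}.
$$
Combining this with (\ref{telescope}) and (\ref{noisy}), we arrive at
$$
 \mu(|f_n-g|\le1)\le C\sum_{i\ge n}\frac1{R_i}+\sum_{j:\ j+m_j>n}\frac{m_j}{R_j}+C\sum_{i>n/2}\frac1{m_i^2}.
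$$
The right side does not depend on $g$, and it tends to zero by (\ref{parameters}).

\emph{Step 5: the embedding.} Choose an integer $N\ge4$ such that $\theta:=1/N$ satisfies $2^\theta\le1+\tau$. The series in (\ref{series}) also converges for the sequence $(h_{\lceil j/N\rceil})_j$, and we carry out Steps 1 to 4 for that sequence. Then $(\cX,d^\theta)$ satisfies (\ref{entropy}) for $(h_j)$ and has the same radial networks as $(\cX,d)$. Since $d\le1$, the function $f$ is $1$-Lipschitz for $d^\theta$. It remains to embed $(\cX,d^\theta)$ isometrically.

Take orthonormal vectors $e_{l,p}\in\ell_2$, one for each $l\ge2$ and each value $p$ of $p_l$. Choose $a_l>0$ with $2\sum_{l>i}a_l^2=2^{-2\theta i}$ for all $i\ge1$, and put $\Phi(x):=\sum_{l\ge2}a_le_{l,p_l(x)}$. Then $\|\Phi(x)-\Phi(y)\|_2=2^{-\theta i(x,y)}$. For $x\ne y$ let
$$
 u_{xy}:=\frac{\Phi(x)-\Phi(y)}{\|\Phi(x)-\Phi(y)\|_2},\qquad\lambda_{xy}:=\frac{d(x,y)^\theta}{\|\Phi(x)-\Phi(y)\|_2}\in[1,2^\theta].
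$$
The norm
$$
 \|u\|:=\max\Bigl\{\|u\|_2,\ \sup_{x\ne y}\lambda_{xy}|\langle u,u_{xy}\rangle|\Bigr\}
$$
lies between $\|\cdot\|_2$ and $2^\theta\|\cdot\|_2$. The map $\Phi$ is an isometry from $(\cX,d^\theta)$ into $(\ell_2,\|\cdot\|)$ as soon as
\begin{equation}\label{norming}
 \lambda_{xy}|\langle u_{xy},u_{x'y'}\rangle|\le\lambda_{x'y'}\qquad\text{for all }x\ne y,\ x'\ne y'.
\end{equation}

This is clear if the inner product has modulus at most $\frac12$. Otherwise we may assume, after exchanging $x'$ and $y'$, that it exceeds $\frac12$. With respect to the vectors $e_{l,p}$, the positive and the negative part of $u_{xy}$ have norm $2^{-1/2}$ each, and the same holds for $u_{x'y'}$. So the two positive parts must overlap, and so must the two negative parts. This means that $i(x,x')$ and $i(y,y')$ exceed $i:=i(x,y)$, and hence $i(x',y')=i$. With $s:=2^{i-i(x,x')}$ and $s':=2^{i-i(y,y')}$ we obtain
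$$
 \langle u_{xy},u_{x'y'}\rangle=1-\tfrac12\bigl(s^{2\theta}+(s')^{2\theta}\bigr)\le1-\tfrac12(s+s').
$$
The triangle inequality gives $d(x,y)\le d(x',y')+2^{1-i}(s+s')$, and $d(x',y')\ge2^{-i}$. Thus
$$
 \lambda_{xy}/\lambda_{x'y'}\le\bigl(1+2(s+s')\bigr)^\theta\le1+\tfrac12(s+s').
$$
The product of the last two bounds is at most one. This proves (\ref{norming}).
\end{proof}

We now combine the two theorems and draw the consequence for learning. Let the output space be $[-1,1]$ and let $L:[-1,1]^2\to[0,\infty)$ be a continuous loss function. For a distribution $\rP$ on $\cX\times[-1,1]$, the risk of a measurable function $f:\cX\to[-1,1]$ is $\cR_{L,\rP}(f):=\int L(y,f(x))\,d\rP(x,y)$, and the Bayes risk is the infimum of these risks. A \emph{Gaussian network method} assigns to each data set $((x_1,y_1),\dots,(x_n,y_n))$ a clipped function $\overline g$, where $g\in\cG(\cX)$ has its centers among $x_1,\dots,x_n$. It is \emph{universally consistent} if, for every $\rP$ and independent data from $\rP$, its risk converges in probability to the Bayes risk.

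\begin{theorem}\label{thm.main}
For a nondecreasing sequence $(h_j)$ of positive numbers, the following statements are equivalent.
\begin{enumerate}
\item[(i)] $\sum_j(j\log j/h_j)^2=\infty$.
\item[(ii)] For every compact metric space $\cX$ with $\log\cN(\cX,2^{-j})=O(h_j)$ and every probability measure $\mu$ on $\cX$, the space $\cG(\cX)$ is dense in $L_0(\mu)$.
\item[(iii)] For every such $\cX$ and every continuous loss function there is a universally consistent Gaussian network method.
\end{enumerate}
If they hold, the convergence in (iii) can be achieved almost surely.
\end{theorem}

\begin{proof}[\textbf{Proof of Theorem \ref{thm.main}}]
Theorem \ref{thm.sufficient} shows that (i) implies (ii).

Assume (ii). Fix a dense sequence $(\gamma_l)$ in $\Gamma$ and an enumeration of the rationals which begins with $0$. For $n\ge2$ let $m:=\lfloor n^{1/4}\rfloor$. Let $\cF_n$ consist of the clipped versions of the networks $\sum_{i,l\le m}c_{il}k_{\gamma_l}(\cdot,x_i)$ whose coefficients are among the first $m$ rationals. The method minimizes the empirical risk of the last $n-m$ data points over $\cF_n$, with ties broken in a fixed order. We have $\log|\cF_n|\le m^2\log m=o(n)$. Hoeffding's inequality, applied conditionally on $x_1,\dots,x_m$, and the Borel--Cantelli lemma show that the largest difference on $\cF_n$ between empirical risk and risk tends to zero almost surely.

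The classes $\cF_n$ increase, and almost surely $(x_i)$ is dense in the support $\cX_0$ of the marginal distribution $\rP_X$. Then every clipped Gaussian network with centers in $\cX_0$ is a uniform limit of elements of $\bigcup_n\cF_n$. By (ii), applied to $\cX_0$, every measurable $f:\cX\to[-1,1]$ is a limit in $\rP_X$-probability of such elements. The risk is continuous under this convergence, since $L$ is bounded and uniformly continuous. So $\min_{\cF_n}\cR_{L,\rP}$ tends to the Bayes risk almost surely, and (iii) follows.

Finally, suppose that (i) fails. Take $\cX$, $\mu$, and $f$ from Theorem \ref{thm.necessary}. Let $L(y,t):=|y-t|$, and let $\rP$ be the law of $(x,f(x))$ under $\mu$. The Bayes risk is zero. Fix $\e\in(0,\frac12)$ for which the supremum in (\ref{failure}) is at most $\frac12$. Where $|\overline g-f|\le\e$, we have $\overline g=g$. Hence $\cR_{L,\rP}(\overline g)\ge\e/2$ for all $g\in\Rad(\cX)$, and (iii) fails.
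\end{proof}

Theorem \ref{thm.main} says exactly what an entropy bound can guarantee. An individual space of larger entropy, such as a compact subset of a Hilbert space, may of course have dense networks for other reasons.

\begin{example}\label{ex.davies}
Denseness in probability is strictly weaker than universality for Gaussian networks. To see this we use, in essence, the space of \citet{Davies1971}. Let $n_j:=(j+1)^2$. Let the graph $V_j$ consist of $n_j$ mutually adjacent central vertices, each of which has $n_j$ further neighbors of degree one. If two points of $\prod_jV_j$ first differ in coordinate $i$, let their distance be $2^{-i}$ if these coordinates are adjacent and $2^{1-i}$ otherwise. Under the product of the uniform distributions, almost every point has finitely many central coordinates. Let $f$ be $1$ if their number is even and $-1$ if it is odd.

A ball of radius $r\in[2^{-i},2^{1-i})$ fixes the first $i-1$ coordinates and confines the $i$-th to a vertex and its neighbors. Exactly half of these vertices are central, so $f$ has integral zero over the ball. Let $\cX$ consist of two copies of the product at mutual distance one, each with mass $\frac12$, and change the sign of $f$ on the second copy. Then $f\,d\mu$ vanishes on all balls, and Lemma \ref{lem.profile} gives
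$$
 \int|f-g|\,d\mu\ge\int(1-fg)\,d\mu=1\qquad\text{for all }g\in\cG(\cX).
$$
So $\cG(\cX)$ is dense neither in $L_1(\mu)$ nor in $C(\cX)$. Without clipping, no Gaussian network predicts $f$ better than the zero function under the absolute loss. On the other hand $\log\cN(\cX,2^{-j})=O(j\log j)$. By Theorem \ref{thm.main}, $\cG(\cX)$ is dense in probability for every distribution, and clipped networks are universally consistent. On this space the route to (\ref{bayes}) proposed by \citet{CDX2016} works, while the routes through $C(\cX)$ and $L_p$, $p\ge1$, do not.
\end{example}

\begin{example}
Let the inputs be periodic curves whose Fourier coefficients satisfy $|\hat x(k)|\le Ce^{-ck^2}$ for fixed $C,c>0$, as is the case for uniformly bounded signals after Gaussian smoothing. Let $d$ be the $L_p$ distance for some $1\le p\le\infty$. To describe such a curve up to an error $2^{-j}$ it suffices to store $O(\sqrt j)$ coefficients with $O(j)$ bits each. Hence (\ref{entropy}) holds with $h_j=j^{3/2}$, which satisfies (\ref{series}). Gaussian networks centered at the observed curves thus give a universally consistent method for each of these distances.
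\end{example}

\begin{example}
Let $\cX$ and $\mu$ be as in Theorem \ref{thm.necessary}, and let $\mu(A)>0$. By (\ref{failure}), $\cS(\cX)$ is not dense in $L_1(\mu|_A)$. So a nonzero bounded function supported in $A$ has integral zero over all balls, including $\cX$ itself. Normalizing its positive and negative parts, we see that \emph{every} set of positive measure carries two mutually singular probability measures which agree on all balls. This strengthens the theorem of Davies. In Example \ref{ex.davies}, by contrast, the obstruction to approximating a given function disappears after a set of arbitrarily small measure is removed.

It matters that the centers lie in the input space, as they do for kernel methods. If they may be placed anywhere in $(\ell_2,\|\cdot\|)$, the Gaussian networks are dense in $C(\cX)$, because finite measures on a separable Banach space are determined by their values on balls, see \citet{PreissTiser1991}. Returning to the Euclidean norm also restores universality, although it changes no distance by more than the factor $1+\tau$.
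\end{example}

\end{document}
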